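\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\Rbf}{\mathbf{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{BumpSplit: Completing Smoothed, Well-Spread BoxE\\ Knowledge Bases from Almost Linearly Many Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding models are built to predict the missing facts of a knowledge base (KB), yet their theory mostly describes what they can represent. We ask how many facts an efficient algorithm needs in order to complete a KB. With $N$ entities and many relations of arity $n$, this is a tensor problem of order $n+1$, and such problems are conjectured to need about $N^{(n+1)/2}$ observations. We show that box embeddings escape this barrier under smoothing. Fix the arity and the dimension, take a BoxE model whose relations have comparable box sizes, and perturb its base positions by Laplace noise at the scale of the boxes. If the resulting KB satisfies degree conditions and has polynomially fewer relations than entities, then a polynomial-time algorithm recovers it to small \emph{relative} error from $N^{1+\gamma}$ uniformly random facts. Here $\gamma>0$ can be arbitrarily small, and the conditions depend on it. The algorithm uses no negative facts, tolerates some false ones, and applies to very sparse KBs. For bounded models with comparable box sides and constant noise on all entity vectors, the degree conditions hold automatically once relations have polynomially more than $N$ facts. In contrast, under the noisy XOR hypothesis and with a small fraction of false facts, $N^{(n+1)/2-\gamma}$ facts do not suffice for smoothed DistMult. Nor do they suffice for BoxE if the perturbation is reduced by a logarithmic factor.
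\end{abstract}

\section{Introduction}

A knowledge base (KB) records facts $r(x_1,\dots,x_n)$ about a set of entities, and is called a knowledge graph (KG) when $n=2$. Large KBs contain only a part of the true facts, and \emph{knowledge base completion} (KBC) asks for the rest. The usual approach is to fit an embedding model to the known facts. Multilinear models multiply the embeddings of the entities in a fact \cite{DistMult,Fatemi}, while translational models add them \cite{TransE}. BoxE, introduced by Abboud, Ceylan, Lukasiewicz, and Salvatori \cite{BoxE}, is of the second kind: entities translate one another, and a fact holds when the resulting points lie in the boxes of its relation.

The theory of BoxE and its successors concerns \emph{expressiveness} and \emph{inference patterns}. These properties say that suitable parameters exist. They do not say that missing facts can be found from the known ones in reasonable time, and there is good reason for doubt. A KB of arity $n$ is a tensor of order $n+1$. When it has $N$ entities and nearly as many relations, noisy completion appears to need about $N^{(n+1)/2}$ observations in polynomial time, even at rank one \cite{BM}. This is $N^{3/2}$ for a KG and $N^3$ at arity five, although the model has only $O(N)$ parameters. KBC has two further difficulties. Only positive facts are observed, and true facts are so rare that the error must be measured against their number.

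In this paper, we show that the additive structure of BoxE removes this barrier, once the embeddings are randomly perturbed as in smoothed analysis \cite{ST}. The arity, the dimension, and the target error are fixed throughout. Our contributions are the following:
\begin{itemize}
\item[--] We give a polynomial-time algorithm, \emph{BumpSplit}, that completes a smoothed BoxE KB from almost linearly many random facts (Theorem~\ref{thm:main}). The relations must have comparable box sizes, and the KB must be \emph{spread}, which restricts its degrees and its number of relations. The bumps and the box locations are arbitrary.
\item[--] We remove the degree conditions for bounded models with comparable box sides and constant noise on all entity vectors (Theorem~\ref{thm:bounded}). This covers all densities from $N^{1+\gamma}$ to $\Theta(N^n)$ facts per relation.
\item[--] Under the noisy XOR hypothesis, and with a small fraction of false facts, we show that smoothed DistMult needs exponent $(n+1)/2$. So does BoxE when the perturbation is smaller by a logarithmic factor (Theorem~\ref{thm:lower}).
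\end{itemize}
To our knowledge, this is the first polynomial-time completion guarantee for BoxE, and the first (conditional) separation between translational and multilinear models in the amount of data that efficient completion needs. The proofs are given in the appendix.

\section{Knowledge Base Completion: Problem, Model, and Assumptions}

Let $\Ebf$ be a set of $N$ entities and $\Rbf$ a set of relations of arity $n\ge2$. A \emph{tuple} is an expression $F=r(x_1,\dots,x_n)$ with $r\in\Rbf$ and $x_j\in\Ebf$. A KB is a set $K$ of tuples, which are called its \emph{facts}. A set $\hat K$ is an \emph{$\varepsilon$-completion} of $K$ if $|\hat K\triangle K|\le\varepsilon|K|$. Its precision and recall are then both at least $1-\varepsilon$.

\textbf{BoxE.} A BoxE model of dimension $d$ gives each entity $x$ a \emph{base position} $e_x\in\mathbb R^d$ and a \emph{bump} $b_x\in\mathbb R^d$. It gives each relation $r$ closed axis-aligned boxes $r^{(1)},\dots,r^{(n)}$. Its KB is
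\[
K=\Big\{r(x_1,\dots,x_n)\ :\ e_{x_i}+\sum_{j\ne i}b_{x_j}\in r^{(i)}\text{ for all }i\Big\}.
\]

\begin{definition}\label{def:smooth}
Let $\kappa\ge1$. A random BoxE model is \emph{$\kappa$-smoothed} if, for some $\sigma>0$:
\begin{enumerate}
\item[(i)] $e_x=\bar e_x+\xi_x$, where the $\xi_x$ are independent and have positive densities whose logarithms are $(1/\sigma)$-Lipschitz in the $\ell_1$ norm;
\item[(ii)] every box side has length in $(0,\kappa\sigma]$;
\item[(iii)] for all $i,k$, the $k$-th sides of $r^{(i)}$ and $r'^{(i)}$ differ by a factor of at most $\kappa$, for all $r,r'\in\Rbf$.
\end{enumerate}
The vectors $\bar e_x$, the bumps, and the boxes are fixed before the $\xi_x$ are drawn, and are otherwise arbitrary.
\end{definition}

Laplace noise of scale $\sigma$ satisfies (i). The embeddings need not be bounded, so the perturbation can be minute compared with them. Condition (iii) is empty for a single relation.

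\textbf{Slacks.} Let $\omega_{ik}$ be the shortest $k$-th side among the boxes $r^{(i)}$, $r\in\Rbf$. A \emph{face} $\phi$ consists of a position $i$, a coordinate $k$, and a choice of upper or lower boundary, so there are $2nd$ faces. The \emph{slack} $s_\phi(F)$ is the signed distance from $e_{x_i}+\sum_{j\neq i}b_{x_j}$ to this boundary of $r^{(i)}$ in coordinate $k$. It is measured in units of $\omega_{ik}$ and is positive on the inner side. We write
\[
\dist(F)=\max_\phi\max\{0,-s_\phi(F)\},\qquad K^\rho=\{F:\dist(F)\le\rho\}.
\]
Thus $K=K^0$, and the slacks of two opposite faces add up to a number in $[1,\kappa]$.

\textbf{Samples.} A \emph{$\nu$-corrupted sample} of size $m$ starts from $m$ independent uniform facts of $K$. An adversary may then replace some of them by other tuples. Inserting $F$ costs $1+\dist(F)^2$, and the total cost is at most $\nu m$. The algorithm sees only the resulting list $S$ and the vocabulary.

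\textbf{Spread.} The following condition plays the role that incoherence plays in tensor completion.

\begin{definition}\label{def:spread}
A nonempty KB $K$ is \emph{$(\eta,\nu)$-spread} if $|\Rbf|\le N^{1-3\eta}$ and there is a set $K^\circ\subseteq K$ of at least $(1-\nu)|K|$ facts, each with $n$ distinct entities, such that every entity occurs in at most $N^{-1+\eta}|K|$ facts of $K^\circ$, and any two entities occur together in at most $N^{-1-6n\eta}|K|$ of them.
\end{definition}

\section{Related Work}

\textbf{Region-based models.} Guti\'errez-Basulto and Schockaert \cite{GS} initiated the study of rules through regions. BoxE was followed by parallelogram and octagon models \cite{ExpressivE,Octagon}, by a systematic study of faithfulness \cite{Bourgaux}, and by a box model based on convex optimization \cite{BoxLitE}. These results concern which facts and rules an embedding can satisfy. Generalization bounds for KG embeddings \cite{Lee} control the test loss of a fitted model, but do not provide an efficient way to fit it.

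\textbf{Tensor completion.} Barak and Moitra \cite{BM} complete noisy incoherent tensors of order three and low rank from $\tilde O(N^{3/2})$ entries, and relate any polynomial improvement to refuting random XOR formulas. Foster and Risteski \cite{FR} obtain fast rates. Refutation at the same threshold extends to semi-random formulas \cite{AGK}. Yu and Xi \cite{YuXi} reach nearly linear sample size for low-rank tensors, given weak side information about the factors. Their result is the closest to ours in spirit. We use no side information, and the indicator tensor of a sparse BoxE KB need not have low rank.

\textbf{Sparse halfspaces.} In a KG, each face is a halfspace over $3$-sparse vectors. For such halfspaces, Daniely, Linial, and Shalev-Shwartz \cite{DLS} give an efficient agnostic learner with $\tilde O(N^2)$ labeled examples, building on \cite{HKS}. They also give a conditional lower bound with exponent $3/2$. Our lower bounds use their idea of turning a learner into a test for random formulas.

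\textbf{Techniques.} Kalai, Samorodnitsky, and Teng \cite{KST} showed that perturbing a product distribution exposes low-order correlations, and our perturbation has a similar effect. Refining a partition until an entropy stops falling is familiar from decision trees and regularity lemmas \cite{KM,Tao}. We round a semidefinite program with signs of random Fourier features \cite{RR,RL}. The analysis uses Huber's location estimate \cite{Huber}, the Metropolis rule \cite{Metropolis}, and degree-capped counts of the kind used in differential privacy \cite{KNRS}.

\section{Splitting Contexts for Knowledge Base Completion}\label{sec:alg}

BumpSplit does not estimate the embeddings. It builds on an observation from \cite{BoxE}: a bump can be viewed as moving a box instead of a point. The relation and all but one of the entities of a tuple therefore determine a box for the base position of the remaining entity. We group together the choices that determine nearly the same box.

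\textbf{Representation.} Fix a position $i$. We write a tuple as $(x,y)$, where the \emph{pivot} $x$ is its $i$-th entity, and the \emph{context} $y=(y_1,\dots,y_n)$ lists its relation and its other entities. A function of contexts is \emph{additive} if it has the form $f(y)=\sum_jf_j(y_j)$. Every slack decomposes as
\begin{equation}\label{eq:add}
s_\phi(x,y)=a_\phi(x)+f_\phi(y),\qquad f_\phi\text{ additive}.
\end{equation}
If $\phi$ is a face of position $i$, then $f_\phi$ depends only on the bumps and boxes, and not on the perturbation.

We maintain a partition $P$ of all contexts into \emph{cells}. A \emph{bin} is a set $B=\{x\}\times c$ for a cell $c$, and $w_B$ is the fraction of $S$ in $B$. The \emph{histogram} is the distribution $q$ with $q(F)=w_B/|B|$ for $F\in B$. We call this value the \emph{density} of $B$. We write $\Ex_S$ and $\Ex_q$ for averages over $S$ and $q$. They agree on functions that are constant on bins. In particular, the entropy of $q$ is $H(q)=-\Ex_S\log q$, with natural logarithms.

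\begin{example}
Suppose that half of the contexts in a cell put an upper boundary for $e_x$ at $0$, and half put it at $1$. A pivot located at $1/2$ forms facts only with the second half. The mean boundary is then $1$ over its facts and $1/2$ over the cell, so an additive function distinguishes $S$ from $q$. An adversary could avoid placing any pivot in the gap, and the perturbation prevents this.
\end{example}

\textbf{Splits.} A \emph{split} is a function $h(y)=\sgn\cos f(y)$ with $f$ additive, where $\sgn0=1$. Applying it divides every cell according to $h$. Its \emph{gain} is the resulting decrease in $H(q)$. Its \emph{cost} is the conditional entropy of $h$ given the bin, under $S$. The gain measures progress, and the cost measures how much the facts of a pivot are scattered.

We call $P$ \emph{$(\lambda,\delta)$-stable} if, for every additive $f$ and all reals $t_B$,
\begin{equation}\label{eq:stable}
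\Ex_q\min\{(f(y)-t_B)^2,1\}-\lambda\,\Ex_S(f(y)-t_B)^2\le\delta,
\end{equation}
where $B$ is the bin of $(x,y)$. For $\lambda\ge1$, Lemma~\ref{lem:split} gives a procedure $\textsc{Find}(\lambda,\delta)$. It either reports that $P$ is $(\lambda,2\delta)$-stable, or returns a split with gain at least $\delta^4/162$ and cost at most $7/(\delta\lambda^{1/4})$.

\textbf{Algorithm.} BumpSplit has constant parameters $\varepsilon,\eta,\lambda,\delta_1,\delta_2$. Let $g=N^\eta$ and $G=\lceil g^3\rceil$. Assign the entities independently and uniformly to $G$ \emph{groups}. Then, for each position $i$:
\begin{enumerate}
\item Start from the partition into \emph{blocks}. Two contexts share a block if their entities lie in the same groups, position by position.
\item \emph{Coarse phase.} Apply splits from $\textsc{Find}(\lambda,\delta_1)$ until it reports stability. Call a bin \emph{main} if it is nonempty in $S$ and holds at least a $1/g$ share of the sample points of the initial bin that contains it.
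\item \emph{Fine phase.} Apply splits from $\textsc{Find}(1,\delta_2)$ until it reports stability, or until $\lfloor\log_2g\rfloor$ splits have been applied. Parts of main bins remain main.
\item Take main bins in order of decreasing density until they hold at least a $1-\varepsilon/(4n)$ fraction of $S$. Let $\hat K_i$ be their union.
\end{enumerate}
The output is $\hat K=\bigcap_i\hat K_i$.

\section{Algorithm Properties}

We first give the general guarantee, then specialize it to bounded models, and finally compare it with lower bounds. Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering
\caption{Facts needed for polynomial-time completion of spread KBs at fixed arity $n$ and fixed dimension, with a small fraction of false facts. Here $\gamma>0$ is arbitrary, and $\eta$ is small in terms of $\gamma$. Lower bounds assume Hypothesis~\ref{hyp}.}\label{tab}
\smallskip
\begin{tabular}{lll}
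\toprule
Model & Perturbation & Number of facts\\
\midrule
BoxE & $\kappa$-smoothed, $\kappa$ constant & $N^{1+\gamma}$ suffice\\
BoxE & $\kappa$-smoothed, $\kappa=O(\log N)$ & $N^{(n+1)/2-\gamma}$ do not suffice\\
DistMult & Laplace, any constant scale & $N^{(n+1)/2-\gamma}$ do not suffice\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Completion from almost linearly many facts}

\begin{theorem}\label{thm:main}
Fix $n\ge2$, $d\ge1$, $\kappa\ge1$, $\eta\in(0,1/4]$, and $\varepsilon\in(0,1)$. There are $\nu>0$ and parameters $\lambda,\delta_1,\delta_2$ such that the following holds. Let $K$ be the KB of a $\kappa$-smoothed BoxE model of arity $n$ and dimension $d$, with $|\Rbf|\le N^{1-3\eta}$. Run BumpSplit on a $\nu$-corrupted sample of size $m$, where $N^{1+3n\eta}\le m\le N^{n+1}$. Then it takes time $N^{O(n)}$, and
\[
\Pr\big[K\text{ is }(\eta,\nu)\text{-spread and }|\hat K\triangle K|>\varepsilon|K|\big]\longrightarrow0
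\]
as $N\to\infty$, uniformly over the models. The probability is over the perturbation, the sample, and the coins of the algorithm.
\end{theorem}

The proof has three parts. First, the facts of a pivot have bounded slacks. Hence, while its bins contain many distant tuples, there are splits whose cost is tiny compared with their gain. The coarse phase uses them to bring $H(q)$ close to $\log|K|$, however sparse $K$ is. Second, so little entropy then remains that the fine phase can afford splits of any cost. Third, stability forces each cell to have nearly the same box as the average of the facts of each of its pivots. Perturbed pivots find every gap between these boxes, so the boxes in a cell must nearly coincide.

The last step is delicate because the cells are learned from the same perturbed pivots, and could adapt to the perturbation. The blocks prevent this. Within one block, the partition has a description that is much shorter than the number of pivots.

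\subsection{Bounded embedding spaces}

For bounded models whose bumps are perturbed as well, spread is a consequence and need not be assumed. In the next theorem, a relation has $\Theta((Nw^d)^n)$ facts in expectation, and $w$ may depend on $N$.

\begin{theorem}\label{thm:bounded}
Fix $n\ge2$, $d,\kappa\ge1$, $\sigma>0$, and $\gamma,\varepsilon\in(0,1)$. Take any BoxE model whose base positions, bumps, and boxes lie in $[-1,1]^d$, and whose box sides lie in $[w,\kappa w]$. Add independent Laplace noise of scale $\sigma$ to each coordinate of each base position and bump. Suppose that $|\Rbf|\le N^{1-\gamma}$ and $(Nw^d)^n\ge N^{1+\gamma}$. Then BumpSplit computes an $\varepsilon$-completion from $\lceil N^{1+\gamma/2}\rceil$ uniform facts, with probability $1-o(1)$.

If $w$ is constant, then there is a constant $\nu'>0$ such that this remains true when each sampled fact is independently replaced by a uniformly random tuple with probability at most $\nu'$.
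\end{theorem}

\subsection{Separation from multilinear models}

Our lower bounds rest on the following standard hypothesis, which is a form of the assumptions in \cite{Feige,Alekhnovich,BM}.

\begin{hypothesis}[Noisy XOR]\label{hyp}
Fix $k\ge3$ and $\nu_0,\gamma>0$. Draw $M^{k/2-\gamma}$ independent uniform elements $(a_1,\dots,a_k)$ of $[M]^k$, and label them. In the \emph{null} case, the labels are independent uniform signs. In the \emph{planted} case, the label is $\prod_jt_{a_j}$ for a hidden uniform $t\in\{\pm1\}^M$, except that each label is independently replaced by a uniform sign with probability $\nu_0$. No randomized polynomial-time algorithm distinguishes the two cases with constant advantage.
\end{hypothesis}

A one-dimensional DistMult model \cite{DistMult,Fatemi} assigns a real number to each relation and entity. Its facts are the tuples whose numbers have a positive product.

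\begin{theorem}\label{thm:lower}
Assume Hypothesis~\ref{hyp}. Fix $n\ge2$, $\nu,\sigma>0$, and $\gamma\in(0,1/2)$, and let $\eta>0$ be sufficiently small. In each of the following settings, no polynomial-time algorithm finds a $0.1$-completion with probability $2/3$ from $N^{(n+1)/2-\gamma}$ facts, even on models whose KB is $(\eta,\nu)$-spread with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] BoxE models of dimension $2^n+1$ that are $\kappa$-smoothed for $\kappa=8(n+1)\log N$, with $\nu$-corrupted samples.
\item[(b)] One-dimensional DistMult models with parameters in $[-1,1]$ and Laplace noise of scale $\sigma$ added to each entity, when each sampled fact is independently replaced by a uniformly random tuple with probability at most $\nu$.
\end{enumerate}
\end{theorem}

Part (b) and the last statement of Theorem~\ref{thm:bounded} use the same perturbation and the same false facts. The difference lies in the models. A product keeps its hidden sign symmetry under perturbation, whereas a perturbed translation moves a point across the face of a box.

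\section{Summary}

We showed that smoothed, spread BoxE KBs of fixed arity and dimension can be completed in polynomial time from almost linearly many positive facts. Under the noisy XOR hypothesis, no comparable noise-tolerant guarantee holds for DistMult. The results are asymptotic. Their constants grow very quickly with $n$, $d$, $\kappa$, and $1/\varepsilon$, and we report no experiments. The output is a set of tuples and not an embedding, so the results say nothing about gradient training. Natural next steps are to obtain polynomial dependence on $d$, to allow Gaussian perturbations, and to remove the condition that box sizes be comparable across relations.

\begin{thebibliography}{99}\small
\bibitem{AGK} J. Abascal, V. Guruswami, and P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. \emph{SODA}, 2021.
\bibitem{BoxE} R. Abboud, \.I. \.I. Ceylan, T. Lukasiewicz, and T. Salvatori. BoxE: A box embedding model for knowledge base completion. \emph{NeurIPS}, 2020.
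\bibitem{Alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{TransE} A. Bordes, N. Usunier, A. Garc\'ia-Dur\'an, J. Weston, and O. Yakhnenko. Translating embeddings for modeling multi-relational data. \emph{NIPS}, 2013.
\bibitem{Bourgaux} C. Bourgaux, R. Guimar\~aes, R. Koudijs, V. Lacerda, and A. Ozaki. Knowledge base embeddings: Semantics and theoretical properties. \emph{KR}, 2024.
\bibitem{Octagon} V. Charpenay and S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. \emph{IJCAI}, 2024.
\bibitem{DLS} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NIPS}, 2013.
\bibitem{Fatemi} B. Fatemi, P. Taslakian, D. V\'azquez, and D. Poole. Knowledge hypergraphs: Prediction beyond binary relations. \emph{IJCAI}, 2020.
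\bibitem{Feige} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{FR} D. J. Foster and A. Risteski. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. \emph{COLT}, 2019.
\bibitem{GS} V. Guti\'errez-Basulto and S. Schockaert. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. \emph{KR}, 2018.
\bibitem{HKS} E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. \emph{COLT}, 2012.
\bibitem{Huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{KST} A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.
\bibitem{KNRS} S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. \emph{TCC}, 2013.
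\bibitem{KM} M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{JCSS}, 58, 1999.
\bibitem{Lee} J. Lee, M. Hwang, and J. J. Whang. PAC-Bayesian generalization bounds for knowledge graph representation learning. \emph{ICML}, 2024.
\bibitem{BoxLitE} B. F. Louren\c co, H. Morgan, A. Ozaki, A. Pavlovi\'c, and E. Sallinger. BoxLitE: A faithful knowledge base embedding based on convex optimization. arXiv:2605.23937, 2026.
\bibitem{McDiarmid} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{Metropolis} N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. \emph{J. Chem. Phys.}, 21, 1953.
\bibitem{ExpressivE} A. Pavlovi\'c and E. Sallinger. ExpressivE: A spatio-functional embedding for knowledge graph completion. \emph{ICLR}, 2023.
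\bibitem{RL} M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. \emph{NIPS}, 2009.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{JACM}, 51, 2004.
\bibitem{Tao} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1, 2006.
\bibitem{DistMult} B. Yang, W. Yih, X. He, J. Gao, and L. Deng. Embedding entities and relations for learning and inference in knowledge bases. \emph{ICLR}, 2015.
\bibitem{YuXi} C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6, 2022.
\end{thebibliography}

\appendix

\section{Finding Splits and the Runtime of BumpSplit}

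\begin{lemma}\label{lem:split}
Fix $\lambda\ge1$ and $\delta\in(0,1)$, and let $|\Rbf|\le N\le m\le N^{n+1}$. There is a procedure that runs in time $N^{O(n)}$ and, with probability $1-e^{-\Omega(N)}$, either correctly reports that $P$ is $(\lambda,2\delta)$-stable, or returns a split with gain at least $\delta^4/162$ and cost at most $7/(\delta\lambda^{1/4})$.
\end{lemma}

\begin{proof}
\textbf{Relaxation.} Replace the numbers $f_j(\cdot)$ and $t_B$ in \eqref{eq:stable} by vectors, and the squares by squared norms. The left side is then a concave piecewise linear function of the Gram matrix, so maximizing it is a semidefinite program of size $N^{O(n)}$.

To bound its solutions, suppose that a scalar solution has value above $2\delta$. Its residuals $f(y)-t_B$ are at most $\sqrt m$ in absolute value on $S$. Constrain each residual in $[-m,m]$ to stay in its interval of the grid $m^{-2}\mathbb Z$, and each other residual to stay at least $m$ or at most $-m$. This system of linear inequalities is feasible, so it has a solution with $N^{O(n)}$ bits, whose value is at least $2\delta-o(1)$. The ellipsoid method, run in a ball of radius $2^{N^{O(n)}}$, therefore finds vectors of value at least $\delta$. If it finds none, we report stability.

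\textbf{Rounding.} Given such vectors, put $D=\|f(y)-t_B\|$. Then $\Ex_SD^2\le1/\lambda$. Draw a standard Gaussian vector $z$ and a uniform $u\in[0,2\pi)$, and let
\[
\alpha(y)=\sqrt\delta\,\langle z,f(y)\rangle,\qquad \beta_B=\sqrt\delta\,\langle z,t_B\rangle,\qquad h(y)=\sgn\cos(\alpha(y)-u).
\]
We have $\Ex_z\cos(\alpha(y)-\beta_B)=e^{-\delta D^2/2}$ and
\[
\tfrac\delta2\min\{D^2,1\}-\tfrac{\delta^2}8\le1-e^{-\delta D^2/2}\le\tfrac\delta2D^2.
\]
Since $\lambda\geq1$, it follows that $\Ex_z(\Ex_S-\Ex_q)\cos(\alpha(y)-\beta_B)\ge3\delta^2/8$.

Let $p_B$ and $p'_B$ be the probabilities that $h=1$ in $B$, under $S$ and under $q$. Put $X=\sum_Bw_B|p_B-p'_B|$. The identity $\cos(\alpha(y)-\beta_B)=\frac\pi2\Ex_u[h(y)\cos(u-\beta_B)]$ gives $\Ex X\ge3\delta^2/(8\pi)>\delta^2/9$. As $X\le1$, we have $X\ge\delta^2/18$ with probability at least $\delta^2/18$. In that case, the inequalities of Pinsker and Jensen show that the gain is
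\[
\sum_Bw_B\,\mathrm{KL}(p_B\|p'_B)\ge2X^2\ge\delta^4/162.
\]

Let $X'$ be the fraction of $S$ on which $h(y)\ne\sgn\cos(\beta_B-u)$. Then $\Ex X'\le\Ex_z\Ex_S|\alpha(y)-\beta_B|/\pi\le1/(\pi\sqrt\lambda)$. So $X'\le12/(\delta^2\sqrt\lambda)$, except with probability less than $\delta^2/36$. The cost is at most the binary entropy of $X'$, which is at most $2\sqrt{X'}\le7/(\delta\lambda^{1/4})$.

Both bounds hold with probability at least $\delta^2/36$. We can compute $X$ and $X'$, so $N$ trials suffice. The strict inequalities above leave room for arithmetic with $N^{O(n)}$ bits.
\end{proof}

Since $0\le H(q)\le(n+1)\log N$, the coarse phase applies at most $162(n+1)\delta_1^{-4}\log N$ splits. BumpSplit thus makes $O(\log N)$ calls to \textsc{Find}, and runs in time $N^{O(n)}$.

\section{Proof of Theorem~\ref{thm:main} (Completion)}

In this section, constants in $O(\cdot)$ depend only on $n,d,\kappa$. All other constants are fixed before $N\to\infty$. A statement holds \emph{w.h.p.} if the probability that $K$ is spread and the statement fails tends to zero. We use McDiarmid's inequality \cite{McDiarmid}: if changing the $j$-th of several independent variables changes $Z$ by at most $c_j$, then each of $Z\ge\Ex Z+a$ and $Z\le\Ex Z-a$ has probability at most $\exp(-2a^2/\sum_jc_j^2)$.

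\subsection*{Step 1: Groups and admissible partitions}

Call a tuple \emph{separated} if its entities lie in $n$ different groups. The following hold w.h.p.
\begin{enumerate}
\item[(G1)] Every group has at most $2N/G$ entities.
\item[(G2)] All but $o(|K|)$ facts of $K^\circ$ are separated.
\item[(G3)] For each position, pivot $x$, and block, at most $\Delta_0=2g|K|/(NG^{n-1})$ facts of $K^\circ$ have pivot $x$ and a context in this block.
\end{enumerate}
Here (G1) is a Chernoff bound, and (G2) follows from Markov's inequality. For (G3), condition on $K$. The count has mean at most $\Delta_0/2$. Moving an entity $x'$ to another group changes it by at most the number of facts of $K^\circ$ that contain both $x$ and $x'$. The squares of these numbers sum to at most $ng^{1-6n}(|K|/N)^2$. By McDiarmid's inequality, the count exceeds $\Delta_0$ with probability $e^{-\Omega(g)}$.

Call a partition \emph{admissible} if it arises from the blocks by at most $\log^2N$ splits. For large $N$, every partition visited by BumpSplit is admissible. To count them, reduce the values $f_j(\cdot)$ of a split modulo $2\pi$. The sign $h(y)$ is then determined by comparing $f(y)$ with $2n$ thresholds. If $v$ values $f_j(\cdot)$ are involved, the split is therefore determined by a face of an arrangement of at most $2nN^n$ hyperplanes in $\mathbb R^v$, and there are $N^{O(v)}$ such faces. Globally, $v=O(N)$. Within one block, $v=O(N/g^3)$, by (G1) and $|\Rbf|\le N/g^3$. Hence there are
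\begin{equation}\label{eq:count}
e^{O(N\log^3N)}\text{ admissible partitions, with }e^{O(Ng^{-3}\log^3N)}\text{ restrictions to each block.}
\end{equation}

Let $\theta>0$ be a small constant, to be chosen in Step 6. Put $T=\theta^{-3}$ and $\clip(z)=\max\{-T,\min\{z,T\}\}$. For a face $\phi$ of the pivot position and a cell $c$, let $z_\phi(c)$ be the smallest root of
\[
z\mapsto\sum_{y\in c}\clip(f_\phi(y)-z).
\]
For $y\in c$, define the \emph{cell slack} $\bar s_\phi(x,y)=a_\phi(x)+z_\phi(c)$. It is constant on bins. For a fixed partition, the difference $s_\phi-\bar s_\phi=f_\phi(y)-z_\phi(c)$ does not depend on the perturbation.

\subsection*{Step 2: Consequences of smoothing}

Let $U\subseteq\Ebf$. For a set $A$ of tuples, let $Z_\Delta(A)$ be the largest total weight of a weighting $A\to[0,1]$ in which, for each $x\in U$, the tuples containing $x$ have total weight at most $\Delta$.

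\begin{lemma}\label{lem:resample}
Fix $\xi_x$ for all $x\notin U$. Let $A(\xi)$ and $A'(\xi)$ be sets of tuples, where the membership of a tuple depends only on the perturbations of its own entities. Let $\Pi$ be a symmetric distribution on vectors of $\ell_1$ norm at most $L\sigma$. Suppose that, for all $\xi$ and $F\in A(\xi)$, adding independent $\Pi$-shifts to the $\xi_x$ with $x\in U$ puts $F$ into $A'$ with probability at least $p$. Then, for all $\Delta,t>0$, with probability at least $1-2e^{-2t}$,
\[
Z_\Delta(A)\le\frac{e^{nL}}p\big(|A'|+2\Delta\sqrt{Nt}\big).
\]
\end{lemma}

\begin{proof}
Let $\varrho_x$ be the density of $\xi_x$. Independently for each $x\in U$, propose a shift $v_x\sim\Pi$. Accept it with probability $\min\{1,\varrho_x(\xi_x+v_x)/\varrho_x(\xi_x)\}$, which is at least $e^{-L}$. By detailed balance, the result $\xi'$ has the same distribution as $\xi$. Given $\xi$, each $F\in A(\xi)$ lies in $A'(\xi')$ with probability at least $pe^{-nL}$. Restricting an optimal weighting of $A(\xi)$ to $A'(\xi')$ shows that $\Ex Z_\Delta(A')\ge pe^{-nL}\,\Ex Z_\Delta(A)$.

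Changing one $\xi_x$ changes $Z_\Delta(A)$ and $Z_\Delta(A')$ by at most $\Delta$, because we can drop the tuples that contain $x$ from a weighting. Apply McDiarmid's inequality to both quantities, and use $Z_\Delta(A')\le|A'|$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Fix $\rho>0$ and $\vartheta\in(0,1)$. There is a constant $C_\rho$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] Give weights in $[0,1]$ to the tuples of $K^\rho$ with distinct entities, so that each entity lies in tuples of total weight at most $N^{-2/3}|K|$. Then the total weight is at most $C_\rho|K|$.
\item[(b)] For each face $\phi$, at most $(O(\vartheta)+\nu)|K|$ facts have $s_\phi<\vartheta$.
\item[(c)] For each pivot position, each face $\phi$ of this position, and each admissible partition,
\[
|\{F\in K:s_\phi-\bar s_\phi>3\theta\}|\le O(1/\theta)\,|\{F\in K:\bar s_\phi<-2\theta\}|+(\nu+o(1))|K|.
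\]
\end{enumerate}
\end{lemma}

\begin{proof}
Our choices of $\Delta$ depend on $|K|$, so we always take a union bound over its at most $N^{n+1}$ values. We use the following feature of BoxE: if an entity occurs in a tuple only at position $i$, then shifting its base position changes only the slacks of position $i$. Also, $\omega_{ik}\le\kappa\sigma$, so $L$ is a constant in each application below.

For (a) and (b), take $U=\Ebf$, $\Delta=N^{-2/3}|K|$, and $t=\log^2N$. Then $\Delta\sqrt{Nt}=o(|K|)$.

(a) Let $A$ consist of the tuples of $K^\rho$ with distinct entities, and let $A'=K$. Let $\Pi$ choose a uniform position $i$, and then a uniform point of $\prod_k[-(\rho+1)\omega_{ik},(\rho+1)\omega_{ik}]$. The entity at position $i$ moves the $i$-th point into its box with probability at least $n^{-1}(2\rho+2)^{-d}$. Lemma~\ref{lem:resample} therefore applies with a constant $p$.

(b) Let $\phi$ have position $i$ and coordinate $k$. Let $A$ consist of the facts with distinct entities and $s_\phi<\vartheta$. For $0\le j<\lfloor1/\vartheta\rfloor$, let $A'_j$ consist of the facts with $j\vartheta\le s_\phi<(j+1)\vartheta$. Let $\Pi$ shift coordinate $k$ by $0$, $j\vartheta\omega_{ik}$, or $-j\vartheta\omega_{ik}$, uniformly. With probability at least $3^{-n}$, only the $i$-th entity moves, and $s_\phi$ grows by $j\vartheta$. The opposite slack stays nonnegative, since $(j+1)\vartheta\le1$. Thus $Z_\Delta(A)=O(|A'_j|)+o(|K|)$ for every $j$. The sets $A'_j$ are disjoint, so one of them has size $O(\vartheta|K|)$. Finally, $|A\cap K^\circ|\le Z_\Delta(A)$, because $\eta\le1/4$.

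(c) Condition on groups that satisfy (G1). Fix a block and the restriction of an admissible partition to it. Let $U$ consist of the entities outside the groups of this block, and consider only tuples with pivot in $U$ and context in the block. Among these, let $A$ and $A'$ be the sets on the left and right sides of (c).

Let $\Pi$ shift coordinate $k$ uniformly in $[-\kappa\omega_{ik},\kappa\omega_{ik}]$. A fact of $A$ has $s_\phi\in[0,\kappa]$, so after the shift it has $s_\phi\in[0,\theta]$ with probability $\theta/(2\kappa)$. It is then still a fact. Since $s_\phi-\bar s_\phi$ is unchanged, it now has $\bar s_\phi<-2\theta$, and lies in $A'$.

Apply Lemma~\ref{lem:resample} with $\Delta=\Delta_0$ and $t=Ng^{-3}\log^4N$. By \eqref{eq:count}, w.h.p.\ its conclusion holds for all blocks and all restrictions at once. By (G3), $|A\cap K^\circ|\le Z_{\Delta_0}(A)$. Now sum over the blocks. The terms $2\Delta_0\sqrt{Nt}$ add up to at most $4|K|g^{-1/2}\log^2N=o(|K|)$. The facts not yet counted lie outside $K^\circ$ or are not separated, and (G2) completes the proof.
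\end{proof}

\subsection*{Step 3: Uniform convergence}

Condition on the perturbation and the groups, and consider the following sets of tuples:
\begin{itemize}
\item[--] unions of at most $NG^{n-1}g^2$ bins of one admissible partition;
\item[--] the sets $\{s_\phi-\bar s_\phi>3\theta\}$ and $\{\bar s_\phi<-2\theta\}$, for admissible partitions;
\item[--] for each set of entities, the tuples that contain one of them;
\item[--] the non-separated tuples, and the sets $\{s_\phi<2\theta^{1/6}\}$.
\end{itemize}
By \eqref{eq:count}, the logarithm of their number is $O(N\log^3N+Ng^{3n-1}\log N)=o(m)$. At most $\nu m$ sample points are replaced. By Hoeffding's inequality, w.h.p.\ every such set $X$ satisfies
\begin{equation}\label{eq:uc}
\Big|\Pr\nolimits_S[X]-\frac{|X\cap K|}{|K|}\Big|\le\nu+o(1).
\end{equation}

From now on, we assume that $K$ is spread and that the events of Steps 1--3 hold. We use Lemma~\ref{lem:smooth} only for two values of $\rho$ and for $\vartheta=2\theta^{1/6}$. Facts have $0\le s_\phi\le\kappa$, and every tuple has $s_\phi^2\le(\kappa+\dist)^2\le2\kappa^2(1+\dist^2)$. So the inserted tuples contribute at most $2\kappa^2\nu$ to $\Ex_Ss_\phi^2$, and
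\begin{equation}\label{eq:second}
\Ex_Ss_\phi^2\le3\kappa^2.
\end{equation}

\subsection*{Step 4: Stable histograms are dense}

\begin{lemma}\label{lem:dense}
For all $\lambda\ge1$ and $\delta>0$, there is a constant $\Lambda(\lambda,\delta)$ with the following property. If $P$ is admissible and $(\lambda,\delta)$-stable, and $\nu\le\delta/\lambda$, then the bins of density below $1/(\Lambda|K|)$ hold at most a $10nd\delta$ fraction of $S$.
\end{lemma}

\begin{proof}
We first bound the $q$-mass of three exceptional sets.

\emph{Distant tuples.} Let $\rho^2=3\kappa^2\lambda/\delta$. By \eqref{eq:add}, we may take $f(y)-t_B=s_\phi/\rho$ in \eqref{eq:stable}. With \eqref{eq:second}, this gives $q(|s_\phi|>\rho)\le2\delta$. So the mass outside $K^\rho$ is at most $4nd\delta$.

\emph{Non-separated tuples.} These form a union of bins. By (G2) and \eqref{eq:uc}, their mass is at most $2\nu+o(1)\le3\delta$.

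\emph{Tuples with hubs.} Call an entity a \emph{hub} if it occurs with $q$-probability above $N^{-0.7}$. There are at most $nN^{0.7}$ hubs, so they occur in $o(|K|)$ facts of $K^\circ$. By \eqref{eq:uc}, they occur in at most a $2\nu+o(1)$ fraction of $S$. Apply \eqref{eq:stable} with $t_B=0$, and with $f(y)$ the indicator that $y_j$ is a hub. This shows that $y_j$ is a hub with $q$-probability at most $4\delta$. The pivot has the same distribution under $q$ and $S$. So the tuples with hubs have mass at most $4n\delta$.

Let $\Lambda=C_\rho/\delta$. Give weight $\Lambda|K|q(F)$ to each remaining tuple with $q(F)<1/(\Lambda|K|)$. Each entity receives weight at most $\Lambda|K|N^{-0.7}\le N^{-2/3}|K|$. By Lemma~\ref{lem:smooth}(a), these tuples have $q$-mass at most $\delta$. The total is at most $(4nd+4n+4)\delta\le10nd\delta$.
\end{proof}

\subsection*{Step 5: Stable histograms respect the boxes}

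\begin{lemma}\label{lem:face}
Let $\theta$ be sufficiently small and $\nu\le\theta^3$. If $P$ is admissible and $(1,\theta^7)$-stable, then $q(s_\phi<0)=O(\theta^{1/6})$ for every face $\phi$ of the pivot position.
\end{lemma}

\begin{proof}
Write $s=s_\phi$ and $\bar s=\bar s_\phi$. Let $\mu$ be the function that equals, on each bin, the mean of $s$ over the sample points in that bin. Put $V=\Ex_S(s-\mu)^2\le3\kappa^2$. For any $\tau$ that is constant on bins, we may take $f(y)-t_B=(s-\tau)/(2T)$ in \eqref{eq:stable}. Since $T^2\theta^7=\theta$, this gives
\begin{equation}\label{eq:test}
\Ex_q\min\{(s-\tau)^2,4T^2\}\le\Ex_S(s-\tau)^2+4\theta.
\end{equation}

\emph{The cell slack is close to $\mu$.} For a bin $B$, let $\psi_B(z)$ be the mean of $\clip(s-z)$ over all tuples of $B$. This function is non-increasing, and it vanishes at $\bar s$. For every real $z$,
\[
\min\{(z+T)^2,4T^2\}\ge T^2+2T\clip(z).
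\]
Take $\tau=\mu-T\sgn\psi_B(\mu)$ in \eqref{eq:test}. The right side equals $V+T^2+4\theta$, so
\[
\sum_Bw_B|\psi_B(\mu)|\le\frac{V+4\theta}{2T}=O(\theta^3).
\]
Taking $\tau=\mu$ instead gives $q(|s-\mu|>T/2)=O(\theta^6)$. By Markov's inequality, bins of total mass $1-O(\theta^2)$ have both $|\psi_B(\mu)|<\theta/2$ and at least half of their tuples within $T/2$ of $\mu$. In such a bin, $\psi_B$ decreases at rate at least $1/2$ on $[\mu-\theta,\mu+\theta]$. Hence
\begin{equation}\label{eq:close}
\Pr\nolimits_S\big[|\bar s-\mu|>\theta\big]=O(\theta^2).
\end{equation}

\emph{The facts in a bin have nearly equal slacks.} Only inserted tuples have $s<0$, and $\Ex_S\max\{0,-s\}\le\nu$. So $\Pr_S[\mu<-\theta]\le\nu/\theta\le\theta^2$, and \eqref{eq:close} gives $\Pr_S[\bar s<-2\theta]=O(\theta^2)$. Transfer this to $K$ by \eqref{eq:uc}, apply Lemma~\ref{lem:smooth}(c), and transfer back. We obtain $\Pr_S[s-\bar s>3\theta]=O(\theta)$. With \eqref{eq:close}, this gives $\Pr_S[s-\mu>4\theta]=O(\theta)$. Since $\Ex_S(s-\mu)=0$, the Cauchy--Schwarz inequality yields
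\[
\Ex_S|s-\mu|=2\,\Ex_S\max\{0,s-\mu\}\le8\theta+O(\sqrt{V\theta})=O(\sqrt\theta).
\]
Treating the original and the inserted sample points separately, we get
\[
V=\Ex_S[(s-\mu)s]\le\kappa\,\Ex_S|s-\mu|+\sqrt{2\kappa^2\nu V}=O(\sqrt\theta).
\]

\emph{Most tuples lie on the inner side.} By the bound on $V$, and by \eqref{eq:test} with $\tau=\mu$, the event $|s-\mu|>\theta^{1/6}$ has probability $O(\theta^{1/6})$ under both $S$ and $q$. By Lemma~\ref{lem:smooth}(b) and \eqref{eq:uc}, $\Pr_S[s<2\theta^{1/6}]=O(\theta^{1/6})$. Thus $\mu\ge\theta^{1/6}$ on bins of total mass $1-O(\theta^{1/6})$, and the claim follows.
\end{proof}

\subsection*{Step 6: Termination and accuracy}

We choose the constants in the following order.
\begin{enumerate}
\item Let $\varepsilon_0=\varepsilon/(80n^2d)$ and $\Lambda_0=\Lambda(1,\varepsilon_0)$.
\item Choose $\theta$ so that $\theta^7\le\varepsilon_0$ and the bound in Lemma~\ref{lem:face} is at most $\varepsilon/(4nd\Lambda_0)$. Let $\delta_2=\theta^7/2$.
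\item Let $\delta_1$ be a sufficiently small multiple of $\eta\delta_2^4$.
\item Choose $\lambda\geq1$ so that $162(n+1)\delta_1^{-4}\cdot7/(\delta_1\lambda^{1/4})\le\delta_1\eta$. Let $\nu=\delta_1/\lambda$.
\end{enumerate}
W.h.p.\ all calls to \textsc{Find} succeed. Fix a position $i$.

\textbf{Coarse phase.} By the choice of $\lambda$, the costs of its splits sum to at most $\delta_1\log g$. By the chain rule, this sum equals $\Ex_S\log(w_{B_0}/w_B)$, where $B_0$ and $B$ are the bins of a sample point before and after the phase. By Markov's inequality, the main bins hold at least a $1-\delta_1$ fraction of $S$. There are at most $NG^{n-1}g$ of them, and at most $NG^{n-1}g^2$ at any time in the fine phase.

The coarse phase ends with a $(\lambda,2\delta_1)$-stable partition. Every nonzero density is at least $1/(mN^n)$. Lemma~\ref{lem:dense} therefore gives
\[
H(q)\le\log|K|+O(\delta_1\log N).
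\]

\textbf{Fine phase.} At any time, the bins of density above $(\log N)/|K|$ contain at most $|K|/\log N$ tuples. By \eqref{eq:uc}, the main bins among them hold at most a $\nu+o(1)$ fraction of $S$. So
\[
H(q)\ge(1-\delta_1-\nu-o(1))\log\frac{|K|}{\log N}\ge\log|K|-O(\delta_1\log N).
\]
Each split gains at least $\delta_2^4/162$, so the fine phase applies $O(\delta_1\delta_2^{-4}\log N)$ splits. By the choice of $\delta_1$, this is less than $\lfloor\log_2g\rfloor$. The final partition is therefore $(1,\theta^7)$-stable.

\textbf{Recall.} This partition is also $(1,\varepsilon_0)$-stable. By Lemma~\ref{lem:dense}, the main bins of density at least $1/(\Lambda_0|K|)$ hold a fraction of $S$ that is at least $1-\varepsilon/(8n)-\delta_1\ge1-\varepsilon/(4n)$. Hence $\hat K_i$ is well defined, and consists of such bins. By \eqref{eq:uc},
\[
|K\setminus\hat K_i|\le\big(\varepsilon/(4n)+\nu+o(1)\big)|K|\le\varepsilon|K|/(2n).
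\]
Summing over $i$ gives $|K\setminus\hat K|\le\varepsilon|K|/2$.

\textbf{Precision.} For a face $\phi$ of position $i$, the number of tuples of $\hat K_i$ with $s_\phi<0$ is at most $\Lambda_0|K|\,q(s_\phi<0)$. By Lemma~\ref{lem:face}, this is at most $\varepsilon|K|/(4nd)$. Every tuple of $\hat K\setminus K$ violates one of the $2nd$ faces and lies in every $\hat K_i$. Thus $|\hat K\setminus K|\le\varepsilon|K|/2$, and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:bounded} (Bounded Embedding Spaces)}

Given the perturbed bumps, the model is $\max\{\kappa,2/\sigma\}$-smoothed. Let $\gamma'=\min\{\gamma,1/n\}$ and $\eta=\gamma'/(7n)$. Then $3n\eta<\gamma/2$ and $|\Rbf|\le N^{1-3\eta}$. By Theorem~\ref{thm:main}, it suffices to show that $K$ is $(\eta,\nu)$-spread with probability $1-o(1)$, for every fixed $\nu>0$. Constants below may depend on $\sigma$.

Put $p=w^d$ and $D=|\Rbf|N^{n-1}p^n$. The assumption gives $Np\ge N^{1/n}$ and $D\ge|\Rbf|N^\gamma$. The Laplace density is bounded above, and bounded below on bounded sets. Conditioning on the bumps shows that a tuple with $j$ different entities is a fact with probability $O(p^j)$. For $j=n$ the probability is $\Theta(p^n)$, because all $n$ bumps lie in $[-2,2]^d$ with constant probability. In expectation, there are thus $\Theta(ND)$ facts with distinct entities, and $o(ND)$ other facts. We now consider only tuples with distinct entities.

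Fix a tuple $F$, and condition on the perturbations of its entities. Let $F'$ share exactly $j$ entities with $F$, where $1\le j<n$. The bump of a new entity makes the condition at one shared position hold with probability $O(p)$. The base position of each new entity contributes a further factor $O(p)$. So the expected number of such facts $F'$ is
\[
O(|\Rbf|N^{n-j}p^{n-j+1})=O\big(D(Np)^{1-j}\big).
\]
For $j=n$, there are only $O(|\Rbf|)=O(DN^{-\gamma})$ tuples $F'$. Hence, given that $F$ is a fact, the expected number of facts that share an entity with it is $O(D)$. The expected number that share at least two entities with it is $O(DN^{-\gamma'})$.

The first bound shows that the number of facts with distinct entities has variance $O(ND^2)$. So $|K|=\Theta(ND)$ with probability $1-o(1)$. Now delete each fact that shares an entity with more than $DN^{\eta/2}$ facts, or that shares two entities with more than $DN^{-6.5n\eta}$ facts. By Markov's inequality, this deletes $o(ND)$ facts with probability $1-o(1)$. The remaining facts form the required set $K^\circ$.

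Finally, suppose that $w$ is constant. Then $\dist(F)$ is at most a constant times one plus the sum of the norms of the perturbations in $F$. With probability $1-o(1)$, the mean of $\dist^2$ over all tuples is $O(1)$, and its maximum is $O(\log^2N)$. By Hoeffding's inequality, the replacements cost $(O(\nu')+o(1))m$. This is at most $\nu m$ for small $\nu'$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Separation)}

We use Hypothesis~\ref{hyp} with $k=n+1$ and $\nu_0=\min\{\nu,1\}/20$. Let $\Rbf=[M]$ and $N=nM\lceil M^{6\eta}\rceil$, where $\eta<1/(6n)$. Then $M\le N^{1-3\eta}$. Give each entity $x$ a \emph{type} in $[n]$ and a \emph{variable} $a(x)\in[M]$, with all combinations equally frequent. We first turn a secret $t\in\{\pm1\}^M$ into a model.

\textbf{The BoxE model.} In one dimension, let $\bar e_x$ be the type of $x$, let $b_x=0$, and let $r^{(i)}$ be $[i-\frac14,i+\frac14]$. This dimension accepts exactly the set $\Omega$ of tuples whose $i$-th entity has type $i$ for all $i$.

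Add one dimension for each $u\in\{\pm1\}^n$. In it, an entity $x$ of type $j$ has $\bar e_x=b_x=1$ if $t_{a(x)}=u_j$, and $\bar e_x=b_x=0$ otherwise. For a tuple of $\Omega$, each of the $n$ points then counts the positions that agree with $u$. All boxes of $r$ are $[-\frac12,n-\frac12]$ if $t_r\prod_ju_j=-1$, and $[-\frac12,n+\frac12]$ otherwise. Before the perturbation,
\[
K=\Big\{r(x_1,\dots,x_n)\in\Omega:\ t_r\prod_jt_{a(x_j)}=1\Big\}.
\]
Add Laplace noise of scale $1/(8\log N)$ to the base positions. The model is then $\kappa$-smoothed for the stated $\kappa$. With probability $1-O(1/N)$, every coordinate of the noise is below $\frac14$ in absolute value, so $K$ is unchanged. In this case, put $\chi_x=1$ for all $x$.

\textbf{The DistMult model.} Let $\Omega$ be the set of all tuples. Give relation $r$ the number $t_r$, and entity $x$ the number $t_{a(x)}(1+\xi_x)$, where the reduction draws the Laplace variables $\xi_x$ itself. By symmetry, this is distributed as $t_{a(x)}$ plus Laplace noise. Put $\chi_x=\sgn(1+\xi_x)$.

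\textbf{The reduction.} In both models, $K$ consists of the tuples of $\Omega$ with $t_r\prod_jt_{a(x_j)}\chi_{x_j}=1$. With probability $1-o(1)$, the signs $t_r$ have mean $o(1)$, and so $|K|=(\frac12+o(1))|\Omega|$. Then $K$ contains a constant fraction of all tuples, and hence it is $(\eta,\nu)$-spread.

Given $(a_0,\dots,a_n)$ with label $\ell$, choose a uniform tuple $a_0(x_1,\dots,x_n)\in\Omega$ with $a(x_j)=a_j$ for all $j$. Keep it if $\ell\prod_j\chi_{x_j}=1$. In the null case, the kept tuples are independent and uniform on $\Omega$. In the planted case, they are independent uniform facts, each replaced by a uniform element of $\Omega$ with probability $\nu_0+o(1)$. This is the sample required in (b). In (a), each tuple of $\Omega$ costs at most $2$, so the sample is $\nu$-corrupted with probability $1-o(1)$.

Run the supposed algorithm on $N^{(n+1)/2-\gamma}$ kept tuples, obtaining $\hat K$. Answer ``planted'' if $|\hat K\cap\Omega|\le0.6|\Omega|$ and $\hat K$ contains at least $0.7M$ of $M$ further kept tuples. In the null case, this happens with probability $o(1)$. In the planted case, a $0.1$-completion has size at most $(0.55+o(1))|\Omega|$, and contains a further kept tuple with probability above $0.8$. So we answer ``planted'' with probability at least $2/3-o(1)$. For small $\eta$, the test uses at most $M^{(n+1)/2-\gamma/2}$ labeled elements, which contradicts Hypothesis~\ref{hyp}. \qed

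\end{document}
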